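# Wasserstein Exponential Smoothing without Bounded Geometry: Root-T Estimation and the Exact Curved Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

[Sep26] proved a central limit theorem for the smoothing parameter of Wasserstein exponential smoothing (WES) when the filter is linear in a Hilbert space. For distributions on $\mathbb R^d$, that paper assumes an almost-affine bi-Lipschitz chart along the whole trajectory, determines the variance only up to a factor $1+O(\eta)$, and leaves the exact variance open. We work on all of $\mathcal W_2(\mathbb R^d)$ with no chart, no densities and no bounded region. First, for centered, strongly monotone transport innovations satisfying one explicit stability inequality, we prove a dimension-free root-$T$ tail bound for a refined grid-search estimator. Second, under smoothness of the innovations and a tightness condition, we prove the central limit theorem with its exact variance. Curvature enters through a weighted Helmholtz projection, and three runs of the filter give a consistent standard error. Third, we verify tightness for stationary, Gaussian, finitely supported, asymptotically one-dimensional and on-average contracting processes. With a rescaled loss, the theorem covers compounding multiplicative noise, the negative control of [Sep26]. A solvable model gives the curvature correction in closed form.

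**Keywords:** exponential smoothing; optimal transport; distributional time series; central limit theorem; Helmholtz projection; Bures–Wasserstein geometry.

## 1 Introduction

Exponential smoothing updates a forecast by moving it a fraction $\theta$ of the way toward the newest observation [Hyn+08]. When the observations are probability measures, the move can follow a Wasserstein geodesic. [Mat+26] introduced this filter for measures on $\mathbb R$ and proved that minimizing the Wasserstein prediction loss estimates $\theta$ consistently. [Jia+26] added trend and seasonality, also on $\mathbb R$. Related estimation theory exists for autoregressions in Hadamard spaces [BS24] and on finite-dimensional manifolds [AP26], but for $d\ge2$ the space $\mathcal W_2(\mathbb R^d)$ belongs to neither class.

The closest work is [Sep26]. Its Theorem 4 treats a Hilbert-linear smoother with i.i.d. innovations of covariance $\Sigma_F$ and finite fourth moment, and gives

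$$\sqrt T(\hat\theta_T-\theta_*)\xrightarrow{d}\mathcal N(0,V),\qquad V=\frac{\mathbb E\langle D,\Sigma_FD\rangle}{(\mathbb E\|D\|^2)^2},\qquad D=\sum_{k\ge0}(1-\theta_*)^kF_{-k}.\tag{1}$$

Its curved version requires *bounded geometry*: all iterates lie in one bi-Lipschitz Hilbert chart, in which the update is affine up to a modulus $\eta$ and the residuals are i.i.d. The variance is then stated as $V(1+O(\eta))$.

General measures are far from this picture. Optimal couplings need not be unique, so the filter can be discontinuous in both its state and its parameter. We place the regularity on the innovation maps and leave the measures arbitrary.

**Contributions.**

1. **Root-$T$ estimation on the whole space (Section 3).** We prove a finite-sample bound from second moments. It holds for any choice of optimal couplings, and its constant does not depend on $d$.
2. **The exact curved limit law (Section 4).** We differentiate the filter at possibly singular measures, identify the asymptotic variance, and estimate it consistently.
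3. **Instances (Section 5).** We check the tightness hypothesis in five settings, obtain a normal limit under multiplicative noise, and compute a nonzero curvature correction.

Several tools are borrowed. Lemma 1 is the known stability bound for strongly convex potentials [HR21; Man+24; BM25], and the lower bound in (5) is the variance inequality of [Che+20]. Fitting a quadratic on a grid of mesh $T^{-1/2}$ is Le Cam's device [LY00]. Our projection is a weak form of the linearized Monge–Ampère equation [Loe05]. Lemma 2 quantifies the familiar principle that divergence-free fields do not move a measure to first order; see [AGS08; Aus25; FGR26]. The main new step is an expansion whose *remainder* contracts in mean square (Lemma 3 and Appendix B.3). This keeps the linearization valid over the whole sample.

## 2 Background

### 2.1 Wasserstein geometry

Write $W=\mathcal W_2$ for the distance on $\mathcal P_2(\mathbb R^d)$. For an optimal coupling $(Z,Y)$ of $\rho$ and $\nu$, let $[\rho,\nu]_\theta$ be the law of $(1-\theta)Z+\theta Y$. It lies at distance $(1-\theta)W(\rho,\nu)$ from $\nu$.

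The norm and inner product of $L^2(\mu;\mathbb R^d)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. The tangent space $\mathrm{Tan}_\mu$ is the closure of $\{\nabla f:f\in C_c^\infty\}$. By cutoff and mollification, it contains every Lipschitz gradient. Its orthogonal complement consists of the fields $z$ with $\operatorname{div}(z\mu)=0$.

### 2.2 The WES process and filter

Let $(\mathcal G_t)$ be a filtration, with conditional expectations $\mathbb E_t$, and let $\varphi_t$ be an adapted sequence of convex $C^1$ functions. For $\theta_*\in(0,1)$ and a $\mathcal G_0$-measurable $\mu_0\in\mathcal P_2(\mathbb R^d)$, set

$$F_t=\nabla\varphi_t-\mathrm{Id},\qquad S_t=\mathrm{Id}+\theta_*F_t,\qquad \nu_t=(\nabla\varphi_t)_\#\mu_{t-1},\qquad \mu_t=(S_t)_\#\mu_{t-1}.\tag{2}$$

This is the process of [Mat+26], with convex gradients in place of monotone maps. Only the $\nu_t$ are observed.

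The filter starts from a $\mathcal G_0$-measurable $\mu_0^\theta=\rho_0$ and follows $\mu_t^\theta=[\mu_{t-1}^\theta,\nu_t]_\theta$. Any $\mathcal G_t$-measurable choice of optimal coupling is allowed.

### 2.3 The minimum-Wasserstein estimator

Let $s_t>0$ be an adapted, observable scale. The choice $s_t\equiv1$ gives the usual loss. Put $n=\lfloor\sqrt T\rfloor$. *A sum without limits runs over $n<t\le T$*, which discards the effect of $\rho_0$. Define

$$\ell_t(\theta)=\frac{W^2(\mu_{t-1}^\theta,\nu_t)}{s_{t-1}^2},\qquad L_T(\theta)=\frac1T\sum\ell_t(\theta).$$

Since $L_T$ may be discontinuous, it need not attain its infimum. We use grid search, as the experiments of [Sep26] do, followed by parabolic interpolation.

Fix $\delta>0$, put $b=\delta/\sqrt T$, and let $\tilde\theta_T$ minimize $L_T$ over $b\mathbb Z\cap(0,1)$. With $\theta_\pm=\tilde\theta_T\pm b$, set

$$\hat{\mathcal J}_T=\frac{L_T(\theta_+)-2L_T(\tilde\theta_T)+L_T(\theta_-)}{2b^2},\qquad \hat{\mathcal I}_T=\frac1T\sum\Big(\frac{\ell_t(\theta_+)-\ell_t(\theta_-)}{4b}\Big)^2,$$

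$$\hat\theta_T=\tilde\theta_T-\frac{L_T(\theta_+)-L_T(\theta_-)}{4b\,\hat{\mathcal J}_T}.\tag{3}$$

If $\tilde\theta_T$ is an end point of the grid or $\hat{\mathcal J}_T=0$, take $\hat\theta_T=\tilde\theta_T$. In all cases $|\hat\theta_T-\tilde\theta_T|\le b/2$. Proposition 2 treats the exact minimizer.

## 3 Root-T estimation without bounded geometry

Write

$$r_t=\frac{\|F_t\|_{\mu_{t-1}}}{s_{t-1}}=\frac{W(\mu_{t-1},\nu_t)}{s_{t-1}},\qquad R_T=\frac1T\sum_{n<t<T}r_t^2.$$

**Assumption 1** (Transport innovations)**.** There are constants $0<\alpha\le1\le\beta$, $0<\gamma\le\Gamma$ and $\sigma,\Delta,\kappa>0$ such that:

- **(A1)** $\varphi_t$ is $\alpha$-strongly convex, $\nabla\varphi_t$ is $\beta$-Lipschitz, and $\mathbb E_{t-1}F_t(x)=0$ for all $x$.
- **(A2)** $\mathbb E_{t-1}r_t^2\le\sigma^2$ and $\mathbb E[W^2(\rho_0,\mu_0)/s_0^2]\le\Delta^2$.
- **(A3)** $\gamma\le s_t/s_{t-1}\le\Gamma$ and $\lambda:=(1-\theta_*)/(\gamma\sqrt\alpha)<1$.
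- **(A4)** $\mathbb P(R_T<\kappa)\to0$.

The innovations need not be independent or identically distributed. For $s_t\equiv1$, (A3) reads $\theta_*>1-\sqrt\alpha$. This is required only at the true parameter. For example, if $\operatorname{Lip}(F_t)\le0.3$, as for the sine maps of [Mat+26], it holds for all $\theta_*\ge0.17$.

**Proposition 1** (Mean-square stability)**.** *Assume (A1) and (A2). For every $\mathcal G_{t-1}$-measurable $\rho\in\mathcal P_2(\mathbb R^d)$ and every $\theta\in[0,1]$,*

$$\mathbb E_{t-1}W^2\big([\rho,\nu_t]_\theta,[\mu_{t-1},\nu_t]_\theta\big)\le\frac{(1-\theta)^2}{\alpha}W^2(\rho,\mu_{t-1}),\tag{4}$$

$$\alpha W^2(\rho,\mu_{t-1})\le\mathbb E_{t-1}\big[W^2(\rho,\nu_t)-W^2(\mu_{t-1},\nu_t)\big]\le W^2(\rho,\mu_{t-1}).\tag{5}$$

Inequality (4) compares the filter only with the true trajectory. That is enough for the parametric rate.

**Theorem 1** (Dimension-free root-$T$ bound)**.** *Under (A1)–(A3) there are $C$ and $T_0$, depending only on $\theta_*,\alpha,\gamma,\Gamma,\sigma,\Delta,\kappa,\delta$, such that for all $T\ge T_0$ and $x>0$,*

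$$\mathbb P\big(\sqrt T\,|\hat\theta_T-\theta_*|\ge x\big)\le\frac Cx+\mathbb P(R_T<\kappa).$$

*The same bound holds for $\tilde\theta_T$. Under Assumption 1, both estimators are therefore root-$T$ consistent.*

The proofs are in Appendix A.

**Remark 1** (Why unbounded trajectories matter)**.** The total variance $v_t=\operatorname{Tr}\operatorname{Cov}(\mu_t)$ satisfies

$$\mathbb E_{t-1}v_t=v_{t-1}+\theta_*^2\,\mathbb E_{t-1}\Big\|F_t-\int F_t\,d\mu_{t-1}\Big\|_{\mu_{t-1}}^2.$$

If the covariances stay in a fixed Bures ball, the non-translational parts of the innovations are square-summable. A model with persistent shape noise must therefore leave every such ball with positive probability.

## 4 The curved central limit theorem

### 4.1 The sensitivity process

Suppose $\varphi_t\in C^2$ and put $H_t=\nabla^2\varphi_t$.

**Definition 1** (Weighted Helmholtz projection)**.** For $v\in L^2(\mu_{t-1};\mathbb R^d)$, let

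$$\Pi_tv=\arg\min\big\{\langle w,H_tw\rangle_{\mu_{t-1}}:\ \operatorname{div}((w-v)\mu_{t-1})=0\big\}.$$

By the projection theorem, $\Pi_t$ is linear, and $\Pi_tv$ is the unique $w$ with $w-v\perp\mathrm{Tan}_{\mu_{t-1}}$ and $H_tw\in\mathrm{Tan}_{\mu_{t-1}}$.

The curved sensitivity $D_t\in L^2(\mu_t;\mathbb R^d)$ is defined by $D_0=0$ and

$$\boxed{D_t\circ S_t=(1-\theta_*)\,\Pi_tD_{t-1}+F_t.}\tag{6}$$

The projection appears because a perturbed forecast is matched to the observation by a new optimal coupling. Define

$$\xi_t=\frac{\langle F_t,D_{t-1}\rangle_{\mu_{t-1}}}{s_{t-1}^2},\qquad j_t=\frac{\langle\Pi_tD_{t-1},H_t\Pi_tD_{t-1}\rangle_{\mu_{t-1}}}{s_{t-1}^2},$$

$$\mathcal I_T=\frac1T\sum\xi_t^2,\qquad \mathcal J_T=\frac1T\sum j_t.$$

Write $|v|_t=\|v\|_{\mu_t}/s_t$. Let $\mathcal L_t(L)$ be the set of $L$-Lipschitz fields bounded by $Ls_t$.

**Definition 2** (Tight fields)**.** A sequence of random fields $v_t\in L^2(\mu_t;\mathbb R^d)$ is *tight* if

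$$\lim_{L\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\inf_{u\in\mathcal L_t(L)}|v_t-u|_t^2=0.$$

It is *gradient-tight* if the same holds with $u$ restricted to gradients.

**Assumption 2** (Smoothness and tightness)**.**

- **(S1)** $\varphi_t\in C^2$, and $H_t$ is $(\Lambda/s_{t-1})$-Lipschitz for a constant $\Lambda>0$.
- **(S2)** $\sup_t\mathbb E\big[s_{t-1}^{-2}\int_{\{|F_t|>Ks_{t-1}\}}|F_t|^2\,d\mu_{t-1}\big]\to0$ as $K\to\infty$.
- **(S3)** The sequence $(H_{t+1}\Pi_{t+1}D_t)$ is gradient-tight.

Each field in (S3) lies in $\mathrm{Tan}_{\mu_t}$, so at any fixed time it is a limit of bounded Lipschitz gradients. The condition asks only that this approximation does not degenerate on time average. Section 5 verifies it from hypotheses on the model.

### 4.2 The limit law

**Theorem 2** (CLT with exact curved variance)**.** *Under Assumptions 1 and 2:*

1. (Linearization) *$\mathcal J_T$ and $1/\mathcal J_T$ are bounded in probability, and*
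$$\sqrt T(\hat\theta_T-\theta_*)=\frac1{\mathcal J_T\sqrt T}\sum\xi_t+o_p(1).$$
*Moreover $\hat{\mathcal I}_T-\mathcal I_T\xrightarrow{p}0$ and $\hat{\mathcal J}_T-\mathcal J_T\xrightarrow{p}0$.*

2. (Exact variance) *If $\mathcal I_T\xrightarrow{p}\mathcal I$ and $\mathcal J_T\xrightarrow{p}\mathcal J$ for constants $\mathcal I,\mathcal J$, then*
$$\sqrt T(\hat\theta_T-\theta_*)\xrightarrow{d}\mathcal N\big(0,\ \mathcal I/\mathcal J^2\big).$$

3. (Studentization) *If $\mathcal I_T$ converges in probability to an almost surely positive limit, which may be random, then*
$$\hat{\mathcal J}_T\sqrt{T/\hat{\mathcal I}_T}\;(\hat\theta_T-\theta_*)\xrightarrow{d}\mathcal N(0,1).$$

The proof is in Appendix B. For i.i.d. translations and $s_t\equiv1$, we have $H_t=I$ and $\Pi_t$ fixes constant fields, so $\mathcal I/\mathcal J^2$ is the variance in (1). In general, curvature changes both the sensitivity (6) and the Hessian term $j_t$. Part (3) gives confidence intervals without computing either.

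### 4.3 The exact minimizer

**Proposition 2.** *Let Assumptions 1 and 2 hold with $\rho_0=\mu_0$. Let $\Theta\subset(0,1)$ be a compact interval with $\theta_*$ in its interior. Suppose that*

$$W(\mu_t^\theta,\mu_t^{\theta'})\le K_ts_t|\theta-\theta'|\qquad(\theta,\theta'\in\Theta)$$

*for adapted $K_t$ with $\sup_t\mathbb EK_t^4<\infty$. Then every minimizer of $L_T$ over $\Theta$ equals $\hat\theta_T+o_p(T^{-1/2})$.*

Take $s_t\equiv1$ and $\sup_t\mathbb Er_t^4<\infty$. The Lipschitz hypothesis then follows from the bounded-geometry assumption of [Sep26], with contraction factor uniformly below one on $\Theta$ (Appendix B.5). Where both sets of assumptions hold, Theorem 2 thus gives the exact variance of the estimator studied there.

## 5 Instances

### 5.1 Verifying tightness

Let $c_t$ be the mean of $\mu_t$. Let $\mu_t^\circ$ be the image of $\mu_t$ under $x\mapsto(x-c_t)/s_t$, and put $F_t^\circ(x)=F_t(c_{t-1}+s_{t-1}x)/s_{t-1}$.

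**Proposition 3** (Sufficient conditions)**.** *Assume (A1)–(A3), (S1) and (S2). Then (S3) holds in each of the following cases.*

- **(a)** *The sequence $(\mu_{t-1}^\circ,F_t^\circ,s_t/s_{t-1})$ is stationary. In this case $\mathcal I_T$ and $\mathcal J_T$ converge in probability, and the limits are constant if the sequence is ergodic.*
- **(b)** *$\mu_0$ is Gaussian, possibly degenerate, and the maps $\nabla\varphi_t$ are affine.*
- **(c)** *There are lines $\mathsf l_t$ with $\|\operatorname{dist}(\cdot,\mathsf l_t)\|_{\mu_t}/s_t\xrightarrow{p}0$. This includes $d=1$.*
- **(d)** *$\mu_0$ is supported on at most a fixed finite number of points.*
- **(e)** *$s_t\equiv1$, the $F_t$ are uniformly bounded, and there is $c>0$ with $\mathbb E_{t-1}\log|\nabla S_t(x)e|\le-c$ for all $x$ and all unit vectors $e$.*

*In cases (c)–(e), replacing every $\Pi_t$ by the identity changes $\mathcal I_T$ and $\mathcal J_T$ by $o_p(1)$.*

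Case (b) covers the whole Bures–Wasserstein space, with no bound on the size or eccentricity of the covariances.

Case (e) places no restriction on $\mu_0$. An example is the planar sine model

$$F_t(x)=a\zeta_t\sin(\langle\zeta_t,x\rangle+U_t),\qquad 0<a<1,$$

with independent uniform directions $\zeta_t$ and phases $U_t$. The angular mean of $\frac12\log(m^2\cos^2+\sin^2)$ is $\log\frac{1+m}2$ for $m>0$. So the expectation in (e) equals $\mathbb E\log(1+\frac12\theta_*a\cos U_1)$, which is negative by Jensen's inequality.

### 5.2 Multiplicative noise

[Sep26] reports that the unweighted estimator fails numerically under compounding covariance noise. A normal limit holds once the loss is divided by the observed scale.

**Corollary 1.** *Let $\nabla\varphi_t(x)=A_tx$, where the $A_t$ are i.i.d. with a density on the symmetric matrices, $\alpha I\preceq A_t\preceq\beta I$ and $\mathbb EA_t=I$. Let $\rho_0,\mu_0\in\mathcal P_2(\mathbb R^d)$ be deterministic, with $\mu_0$ centered and of nonsingular covariance. Take $s_t^2=\int|x|^2d\nu_t$, with $\nu_0=\mu_0$. If*

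$$1-\theta_*<\alpha^{3/2}\big(\theta_*+(1-\theta_*)/\beta\big),$$

*then all hypotheses of Theorem 2(2) hold, and $\sqrt T(\hat\theta_T-\theta_*)\xrightarrow{d}\mathcal N(0,\mathcal I/\mathcal J^2)$.*

### 5.3 A curvature correction in closed form

Let $d=2k$ and $0<a<1$. Choose a uniformly random orthonormal frame. On the plane spanned by its first $k$ vectors, let $\rho_0=\mu_0$ be a fixed orthogonally invariant law with identity covariance.

Given a frame whose first $k$ vectors span the plane of $\mu_{t-1}$, let $\nabla\varphi_t$ be the linear map with matrix

$$H_t=\begin{pmatrix}I&aO_t^\top\\ aO_t&I\end{pmatrix},\qquad O_t\text{ i.i.d. Haar on }O(k).$$

Put $p=1-\theta_*$, $\tau=\theta_*a$ and $\gamma=\sqrt{1+\tau^2}$. Each step tilts the plane and dilates the law by $\gamma$. Take $s_t=\gamma^t$, a constant multiple of the observed standard deviation of $\nu_t$.

**Proposition 4** (Explicit curved variance)**.** *Suppose $p<\gamma\sqrt{1-a}$. Put $q=(k-1)/(2k)$ and $m=a\tau/(\gamma^2-p)$, and let $(u,c)$ solve*

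$$\begin{aligned}(\gamma^4-p^2)\,u&=\tau^2p^2(1-q)\,c+a^2\tau^2+2pa\tau m,\\ (\gamma^4-p^2)\,c&=\tau^2p^2u+qp^2(2a\tau+a^2\tau^2)\,c+a^2-2pa\tau m.\end{aligned}\tag{7}$$

*Then $\sqrt T(\hat\theta_T-\theta_*)\xrightarrow{d}\mathcal N(0,V_q)$, where*

$$V_q=\frac{a^2c}{k^2\,\big(u+(1-a^2q)c\big)^2}.$$

*Omitting the projections would give $V_0$, the same expression with $q=0$. As $a\to0$,*

$$\frac{V_q}{V_0}=1+\frac{k-1}{k}\Big(1-\frac{(1-\theta_*)^3}{2-\theta_*}\Big)a^2+O(a^4).$$

For $k\ge2$ and small $a$, the flat formula therefore understates the variance. The proofs for this section are in Appendix C.

## 6 Discussion

**Merits.** The stability condition involves only the monotonicity of the innovations and the chosen scale. The measures may be atomic, singular or increasingly ill-conditioned. The standard error uses losses that the grid search has already computed.

**Limitations.** Condition (A3) excludes small $\theta_*$ when the innovations compress strongly, and we do not claim that its threshold is sharp. Theorem 2 needs (S3), which we have not proved for every process satisfying the other hypotheses. Our assumptions and those of [Sep26] are not nested: we drop the chart and the i.i.d. residuals, but require regular transport innovations. The exact minimizer is covered only under the hypothesis of Proposition 2.

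**Resolved questions and what remains.** Theorem 2 answers the exact-variance question of [Sep26] for multivariate WES under Assumptions 1 and 2. Proposition 3(b) shows that Gaussian models of this kind need no restriction to an admissible region. The adapted and Finsler versions of the question remain open.

## A Proofs for Section 3

Couplings live on an auxiliary probability space, whose $L^2$ norm is written $\|\cdot\|$. The symbols $\mathbb E$ and $\|\cdot\|_2$ refer to the randomness of the time series.

### A.1 Proof of Proposition 1 (mean-square stability)

Let $B_\varphi(z,x)=\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle$. Let $\mathcal B_\varphi(\rho,\mu)$ be the minimum of $\int B_\varphi\,d\pi$ over couplings $\pi$ of $\rho$ and $\mu$.

**Lemma 1.** *Let $\varphi$ be $\alpha$-strongly convex with Lipschitz gradient, and let $\nu=(\nabla\varphi)_\#\mu$. Every optimal coupling of $\rho$ and $\nu$ has the form $(Z,\nabla\varphi(X))$, where $(Z,X)$ attains $\mathcal B_\varphi(\rho,\mu)$. Moreover,*

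$$\alpha\|Z-X\|^2\le2\mathcal B_\varphi(\rho,\mu),$$

$$W^2(\rho,\nu)-W^2(\mu,\nu)=\int(|x|^2-2\varphi)\,d(\rho-\mu)+2\mathcal B_\varphi(\rho,\mu).$$

*Proof.* The map $\nabla\varphi$ is a homeomorphism, so couplings of $(\rho,\nu)$ correspond to couplings of $(\rho,\mu)$. Integrate the identity

$$|z-\nabla\varphi(x)|^2-|x-\nabla\varphi(x)|^2=(|z|^2-2\varphi(z))-(|x|^2-2\varphi(x))+2B_\varphi(z,x)$$

and minimize. On the right, only the last term depends on the coupling, and $2B_\varphi(z,x)\ge\alpha|z-x|^2$. The case $\rho=\mu$ shows that $(X,\nabla\varphi(X))$ is the unique optimal coupling of $\mu$ and $\nu$. ∎

Normalize $\varphi_t(0)=0$. By (A1) and Fubini's theorem, $\mathbb E_{t-1}\varphi_t(x)=|x|^2/2$ and $2\mathbb E_{t-1}B_{\varphi_t}(z,x)=|z-x|^2$. Testing with a $W$-optimal coupling gives

$$2\mathbb E_{t-1}\mathcal B_{\varphi_t}(\rho,\rho')\le W^2(\rho,\rho')\qquad\text{for }\mathcal G_{t-1}\text{-measurable }\rho,\rho'.\tag{8}$$

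Lemma 1 also gives

$$\mathbb E_{t-1}\big[W^2(\rho,\nu_t)-W^2(\mu_{t-1},\nu_t)\big]=2\mathbb E_{t-1}\mathcal B_{\varphi_t}(\rho,\mu_{t-1}).\tag{9}$$

Now (5) follows from (8), (9) and $2\mathcal B_{\varphi_t}\ge\alpha W^2$.

The two measures in (4) are the laws of $(1-\theta)Z+\theta\nabla\varphi_t(X)$ and $(1-\theta)X+\theta\nabla\varphi_t(X)$. Their distance is at most $(1-\theta)\|Z-X\|$. Apply Lemma 1 and (8). ∎

### A.2 Proof of Theorem 1 (root-T bound)

Fix $\theta=\theta_*+h\in(0,1)$ and define

$$\mathsf d_t=\frac{W(\mu_t^\theta,\mu_t)}{s_t},\qquad g_t=\ell_t(\theta)-r_t^2,$$

$$G(\theta)=\sum g_t,\qquad Q(\theta)=\sum\mathbb E_{t-1}g_t,\qquad M=G-Q,\qquad A(\theta)=\sum\mathsf d_{t-1}^2.$$

Minimizing $L_T$ is the same as minimizing $G$, and (5) gives $\alpha A\le Q\le A$. The triangle inequality gives $|g_t-\mathsf d_{t-1}^2|\le2\mathsf d_{t-1}r_t$. So the increments of the martingale $M$ have conditional variance at most $4\sigma^2\mathsf d_{t-1}^2$.

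*Step 1: a good grid point.* The points $[\mu_{t-1},\nu_t]_\theta$ and $\mu_t$ are at distance $|h|s_{t-1}r_t$. By (4),

$$\|\mathsf d_t\|_2\le\frac{1-\theta}{\gamma\sqrt\alpha}\|\mathsf d_{t-1}\|_2+\frac{\sigma|h|}\gamma.$$

In particular, every $\mathsf d_t$ is square-integrable. Put $\bar\lambda=(1+\lambda)/2$. For small $|h|$ we get $\|\mathsf d_t\|_2\le\Delta\bar\lambda^t+C|h|$. Hence, for $T\ge T_0$, the grid point $\theta_0$ nearest to $\theta_*$ satisfies

$$\mathbb EA(\theta_0)\le C,\qquad \mathbb E|G(\theta_0)|\le\mathbb EA(\theta_0)+2\sigma\sqrt{\mathbb EA(\theta_0)}\le C.$$

*Step 2: pathwise identification.* The distances from $\nu_t$ to $\mu_t^\theta$ and to $\mu_t$ are $(1-\theta)W(\mu_{t-1}^\theta,\nu_t)$ and $(1-\theta_*)W(\mu_{t-1},\nu_t)$. Two triangle inequalities give $|h|r_t\le\Gamma\mathsf d_t+\mathsf d_{t-1}$. Squaring and summing,

$$A(\theta)\ge c_0Th^2R_T,\qquad c_0=\frac1{2+2\Gamma^2}.\tag{10}$$

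This holds whether or not the filter is stable at $\theta$.

*Step 3: one distant grid point.* Let $y>0$ and $i\ge0$. The partial sums of $A$ are predictable, so we may stop $M$ just before they reach $2^{i+1}y$. The stopped martingale has variance at most $4\sigma^22^{i+1}y$, and it equals $M$ on $\{A<2^{i+1}y\}$. Chebyshev's inequality gives

$$\mathbb P\big(2^iy\le A<2^{i+1}y,\ M\le-\alpha A/2\big)\le\frac{32\sigma^2}{\alpha^22^iy}.$$

Sum over $i$, take $y=c_0\kappa Th^2$, and use (10) and $G\ge\alpha A+M$. This gives

$$\mathbb P\big(R_T\ge\kappa,\ G(\theta)\le\tfrac12\alpha c_0\kappa Th^2\big)\le\frac C{Th^2}.$$

*Step 4: the whole grid.* Let $x\ge1$. Over the grid points with $\sqrt T|h|\ge x$, these bounds add up to at most $2C\sum_{i\ge0}(x+i\delta)^{-2}\le C'/x$. By Step 1, $\mathbb P(G(\theta_0)>\frac12\alpha c_0\kappa x^2)\le C/x^2$.

Outside these events and $\{R_T<\kappa\}$, every such grid point has a larger loss than $\theta_0$. This proves the bound for $\tilde\theta_T$. Enlarging $C$ covers small $x$, and also covers $\hat\theta_T$ because $\sqrt T|\hat\theta_T-\tilde\theta_T|\le\delta/2$. ∎

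## B Proofs for Section 4

### B.1 Differentiating one transport step

**Lemma 2.** *Let $v,w\in L^2(\mu;\mathbb R^d)$ with $v-w\perp\mathrm{Tan}_\mu$, and let $\bar v,\bar w$ be $L$-Lipschitz. For every $h\in\mathbb R$,*

$$W\big((\mathrm{Id}+hv)_\#\mu,(\mathrm{Id}+hw)_\#\mu\big)\le2|h|\big(\|v-\bar v\|_\mu+\|w-\bar w\|_\mu\big)+Lh^2\|v-w\|_\mu.$$

*Proof.* By changing signs, assume $h>0$. The constant curve $\mu$ solves the continuity equation with velocity $z=v-w\in L^2(\mu)$. The superposition principle [AGS08, Thm. 8.2.1] then gives a process with $X_u\sim\mu$ and $X_u=X_0+\int_0^uz(X_r)\,dr$ for $0\le u\le h$. Hence

$$X_h+hw(X_h)-X_0-hv(X_0)=\int_0^h\big[v(X_u)-v(X_0)+w(X_h)-w(X_u)\big]du.$$

All marginals equal $\mu$, so

$$\|v(X_u)-v(X_0)\|\le2\|v-\bar v\|_\mu+Lu\|z\|_\mu,$$

$$\|w(X_h)-w(X_u)\|\le2\|w-\bar w\|_\mu+L(h-u)\|z\|_\mu.$$

Integrate in $u$. ∎

In the next lemma, $C$ depends only on $\alpha,\beta,\Lambda$, and $C_L$ may also depend on $L$.

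**Lemma 3.** *Let $\varphi\in C^2$ have a $\Lambda$-Lipschitz Hessian $H$ with $\alpha I\preceq H\preceq\beta I$. Let $\mu,\rho\in\mathcal P_2(\mathbb R^d)$ and $v\in L^2(\mu;\mathbb R^d)$, and let $w$ be the $H$-weighted projection of $v$ at $\mu$. For $L\ge1$ and $|h|\le\alpha/(2L)$, put*

$$\varepsilon=\inf\big(\|v-\bar v\|_\mu+\|Hw-\nabla f\|_\mu\big),\qquad\omega=\varepsilon+C_L|h|(1+\|v\|_\mu),$$

*where $\bar v$ and $\nabla f$ range over $L$-Lipschitz fields bounded by $L$. Let $(Z,\nabla\varphi(X))$ be any optimal coupling of $\rho$ and $(\nabla\varphi)_\#\mu$. Set $a=\|Z-X-hw(X)\|$ and $\bar\mu=(\mathrm{Id}+hv)_\#\mu$. Then*

$$a\le(1+C_L|h|)\sqrt{2\mathcal B_\varphi(\rho,\bar\mu)/\alpha}+C|h|\omega,\tag{11}$$

$$\Big|\sqrt{2\mathcal B_\varphi(\rho,\mu)}-|h|\langle w,Hw\rangle_\mu^{1/2}\Big|\le C(a+|h|\omega).\tag{12}$$

*Proof.* Fix admissible $\bar v$ and $f$, and let $\varepsilon$ denote the corresponding sum. We take the infimum at the end. The field $\bar w=H^{-1}\nabla f$ is bounded by $C_L$, is $C_L$-Lipschitz, and satisfies $\|w-\bar w\|_\mu\le\varepsilon/\alpha$.

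The gradients of $B_\varphi(z,x)$ in $z$ and $x$ are $\nabla\varphi(z)-\nabla\varphi(x)$ and $H(x)(x-z)$. Both have length at most $\beta|z-x|$, while $\sqrt{2B_\varphi}\ge\sqrt\alpha|z-x|$. So $\sqrt{2B_\varphi}$ is $(\beta/\sqrt\alpha)$-Lipschitz in each variable. By gluing couplings,

$$\sqrt{2\mathcal B_\varphi}\ \text{ is }(\beta/\sqrt\alpha)\text{-Lipschitz for }W\text{ in each variable.}\tag{13}$$

We now move the base point of Lemma 1. The potential $\tilde\varphi=\varphi-hf$ is $(\alpha-|h|L)$-strongly convex. Put $\Psi=(\nabla\tilde\varphi)^{-1}\circ\nabla\varphi$ and $\tilde\mu=\Psi_\#\mu$. From

$$\nabla\varphi(\Psi x)-\nabla\varphi(x)=h\nabla f(\Psi x)$$

we get $|\Psi x-x|\le|h|L/\alpha$. Taylor's formula then gives $|\Psi x-x-h\bar w(x)|\le C_Lh^2$. Together with Lemma 2 and $\|w\|_\mu\le\sqrt{\beta/\alpha}\,\|v\|_\mu$, this yields

$$\|\Psi-\mathrm{Id}-hw\|_\mu\le C|h|\omega,\qquad W(\tilde\mu,\bar\mu)\le C|h|\omega.\tag{14}$$

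The given optimal coupling can be written $(Z,\nabla\tilde\varphi(\Psi X))$. Apply Lemma 1 to $\tilde\varphi$ and $\tilde\mu$, and use $B_{\tilde\varphi}\le(1+|h|L/\alpha)B_\varphi$:

$$(\alpha-|h|L)\,\|Z-\Psi X\|^2\le2(1+|h|L/\alpha)\,\mathcal B_\varphi(\rho,\tilde\mu).$$

Now (13) and (14) give (11).

For (12), start from $\sqrt{2\mathcal B_\varphi(\rho,\mu)}=\|\sqrt{2B_\varphi(Z,X)}\|$. Replacing $Z$ by $X+h\bar w(X)$ changes this by at most $C(a+|h|\varepsilon)$. Taylor's formula gives

$$\Big|\sqrt{2B_\varphi(x+y,x)}-\sqrt{y^\top H(x)y}\Big|\le C|y|^2.$$

So the result is within $C_Lh^2$ of $|h|\langle\bar w,H\bar w\rangle_\mu^{1/2}$. Replacing $\bar w$ by $w$ costs at most $C|h|\varepsilon$. ∎

### B.2 Properties of the sensitivity

By minimality, $\alpha\|\Pi_tv\|_{\mu_{t-1}}^2\le\langle v,H_tv\rangle_{\mu_{t-1}}$. Differentiating (A1) gives $\mathbb E_{t-1}H_t=I$. Therefore

$$|\Pi_tv|_{t-1}^2\le\frac\beta\alpha|v|_{t-1}^2,\qquad\mathbb E_{t-1}|\Pi_tv|_{t-1}^2\le\frac1\alpha|v|_{t-1}^2,\tag{15}$$

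the second for $\mathcal G_{t-1}$-measurable $v$. The linear part of (6) thus contracts by the factor $\lambda$ in root mean square.

Define finite-memory versions by $D_t^{(0)}=0$, $D_0^{(k)}=0$ and

$$D_t^{(k)}\circ S_t=(1-\theta_*)\Pi_tD_{t-1}^{(k-1)}+F_t.$$

By (15),

$$\sup_t\mathbb E|D_t-D_t^{(k)}|_t^2\le C\lambda^{2k},\qquad|D_t^{(k)}|_t\le C_k\sum_{0\le i<k\wedge t}r_{t-i}.\tag{16}$$

*Uniform integrability.* By (S2), $(r_t^2)$ is uniformly integrable. By (16), so is $(|D_t|_t^2)$. The same holds for $(r_t^2|D_{t-1}|_{t-1}^2)$. Indeed, on $\{|D_{t-1}|_{t-1}\le K\}$ it is at most $K^2r_t^2$, and by (A2) its expectation on the complement is uniformly small for large $K$. Consequently $(\xi_t^2)$ and $(j_t)$ are uniformly integrable.

For any adapted uniformly integrable sequence $(x_t)$, truncation shows that

$$\frac1T\sum(x_t-\mathbb E_{t-1}x_t)\to0\quad\text{and}\quad\frac1T\max_{t\le T}|x_t|\to0\qquad\text{in }L^1.\tag{17}$$

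*Propagation of tightness.* Sums of tight sequences are tight. By (S1), multiplication by $H_{t+1}^{\pm1}$ maps $\mathcal L_t(L)$ into $\mathcal L_t(CL)$. Composition with the $(1/\alpha)$-Lipschitz map $S_{t+1}^{-1}$ maps $\mathcal L_t(L)$ into $\mathcal L_{t+1}(CL)$. Both operations are bounded for the norms $|\cdot|_t$, so they preserve tightness. The sequence $(F_{t+1})$ is tight, by (S2) and radial truncation. Hence

$$(H_{t+1}\Pi_{t+1}v_t)\text{ tight}\ \Longrightarrow\ \big([(1-\theta_*)\Pi_tv_{t-1}+F_t]\circ S_t^{-1}\big)\text{ tight}.\tag{18}$$

None of this used (S3). With (S3), (18) shows that $(D_t)$ is tight.

### B.3 Local expansion of the criterion

We keep the notation of Appendix A.2 and put $N_T=T^{-1/2}\sum\xi_t$.

**Lemma 4.** *Under Assumptions 1 and 2, let $\theta=\theta_*+h$ with $h=u_T/\sqrt T$, where $(u_T)$ is deterministic and bounded. Then*

$$Q(\theta)=u_T^2\mathcal J_T+o_p(1),\qquad M(\theta)=-2u_TN_T+o_p(1),\qquad\sum(g_t+2h\xi_t)^2=o_p(1).$$

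*Proof.* Let $(Z,\nabla\varphi_t(X))$ be the coupling that the filter uses at time $t$. Put $w_t=\Pi_tD_{t-1}$ and

$$a_t=\frac{\|Z-X-hw_t(X)\|}{s_{t-1}},\qquad e_t=\frac{W\big(\mu_t^\theta,(\mathrm{Id}+hD_t)_\#\mu_t\big)}{s_t}.$$

*Step 1: the remainder contracts.* The measure $\mu_t^\theta$ is the law of $X+\theta F_t(X)+(1-\theta)(Z-X)$. By (6), $(\mathrm{Id}+hD_t)_\#\mu_t$ is the law of $X+\theta F_t(X)+h(1-\theta_*)w_t(X)$. Subtracting,

$$\gamma e_t\le(1-\theta)a_t+h^2|w_t|_{t-1}.$$

Fix $L$, dilate space by $1/s_{t-1}$, and apply Lemma 3 with $\mu=\mu_{t-1}$, $v=D_{t-1}$ and $\rho=\mu_{t-1}^\theta$. Call the resulting error $\omega_t$. Both $\rho$ and $\bar\mu$ are $\mathcal G_{t-1}$-measurable, so (8) and (11) give

$$\|a_t\|_2\le(1+C_L|h|)\,\alpha^{-1/2}\|e_{t-1}\|_2+C|h|\,\|\omega_t\|_2.$$

For large $T$ it follows that

$$\|e_t\|_2\le\bar\lambda\|e_{t-1}\|_2+C|h|\,\|\omega_t\|_2+Ch^2,$$

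with $C$ independent of $L$. Young's convolution inequality gives

$$\sum\mathbb Ee_{t-1}^2\le C\bar\lambda^{2n}+Ch^2\sum_{t=1}^T\mathbb E\omega_t^2+CTh^4.$$

By (S3) and the tightness of $(D_t)$, the quantity $\limsup_TT^{-1}\sum_{t=1}^T\mathbb E\omega_t^2$ tends to zero as $L\to\infty$. Since $e_t$ and $a_t$ do not depend on $L$,

$$\sum\mathbb E(e_{t-1}^2+a_t^2)\to0.\tag{19}$$

*Step 2: the drift.* Apply (12), (19) and Cauchy–Schwarz, letting first $T$ and then $L$ tend to infinity. This gives

$$\sum\mathbb E\big|2s_{t-1}^{-2}\mathcal B_{\varphi_t}(\mu_{t-1}^\theta,\mu_{t-1})-h^2j_t\big|\to0.$$

By (9) and (17), $Q(\theta)=u_T^2\mathcal J_T+o_p(1)$.

*Step 3: the martingale part.* Since $F_t\in\mathrm{Tan}_{\mu_{t-1}}$, we have $\langle w_t,F_t\rangle_{\mu_{t-1}}=\langle D_{t-1},F_t\rangle_{\mu_{t-1}}$. Expanding $\|Z-X-F_t(X)\|^2$ gives

$$g_t=-2h\xi_t+y_t^2-2p_t,\qquad y_t=\frac{\|Z-X\|}{s_{t-1}},\qquad p_t=\frac{\langle Z-X-hw_t(X),F_t(X)\rangle}{s_{t-1}^2}.$$

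Here $\mathbb E_{t-1}\xi_t=0$ and $|p_t|\le a_tr_t$. Lemma 1 gives $y_t\le\sqrt{\beta/\alpha}\,\mathsf d_{t-1}$, and hence $a_t\le C(e_{t-1}+|h||D_{t-1}|_{t-1})$. Splitting according to whether $r_t\le K$,

$$\sum\mathbb Ep_t^2\le K^2\sum\mathbb Ea_t^2+C\sigma^2\sum\mathbb Ee_{t-1}^2+C\sup_t\mathbb E\big[r_t^2|D_{t-1}|_{t-1}^2;\ r_t>K\big].$$

By (19) and uniform integrability, $\sum\mathbb Ep_t^2\to0$. So $\sum(p_t-\mathbb E_{t-1}p_t)\to0$ in $L^2$.

Next, $\big|y_t-|h||w_t|_{t-1}\big|\le a_t$, so $\sum\mathbb E\big|y_t^2-h^2|w_t|_{t-1}^2\big|\to0$. Apply (17) to $|w_t|_{t-1}^2$. We obtain

$$\sum(y_t^2-\mathbb E_{t-1}y_t^2)=o_p(1),\qquad\max_{n<t\le T}y_t^2=o_p(1),\qquad\sum y_t^2=O_p(1).$$

In particular $\sum y_t^4=o_p(1)$. The last two claims of the lemma follow. ∎

### B.4 Proof of Theorem 2 (central limit theorem)

By Appendix B.2, $N_T$, $\mathcal I_T$ and $\mathcal J_T$ are $O_p(1)$. Lemma 4 with $u_T=1$, together with $Q\ge\alpha A$ and (10), gives $\mathcal J_T\ge\alpha c_0R_T-o_p(1)$. By (A4), $1/\mathcal J_T=O_p(1)$.

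For fixed $K$, the window $|u|\le K$ contains boundedly many grid points $\theta_*+u/\sqrt T$, and they are deterministic. So Lemma 4 holds simultaneously at all of them:

$$G(\theta_*+u/\sqrt T)=-2uN_T+u^2\mathcal J_T+o_p(1).\tag{20}$$

By Theorem 1, $\tilde u=\sqrt T(\tilde\theta_T-\theta_*)$ is $O_p(1)$. We may therefore use Lemma 4 at $\tilde u$ and $\tilde u\pm\delta$.

The second difference of (20) is $2\delta^2\mathcal J_T+o_p(1)$, so $\hat{\mathcal J}_T=\mathcal J_T+o_p(1)$. The central difference is $4\delta(\tilde u\mathcal J_T-N_T)+o_p(1)$. Substituting in (3),

$$\sqrt T(\hat\theta_T-\theta_*)=\tilde u-\frac{\tilde u\mathcal J_T-N_T}{\mathcal J_T}+o_p(1)=\frac{N_T}{\mathcal J_T}+o_p(1).$$

The last claim of Lemma 4 gives $\sum(\ell_t(\theta_+)-\ell_t(\theta_-)+4b\xi_t)^2=o_p(1)$. Hence $\hat{\mathcal I}_T^{1/2}-\mathcal I_T^{1/2}=o_p(1)$. This proves (1).

The $\xi_t/\sqrt T$ are martingale differences for one fixed filtration, and their maximum modulus tends to zero in $L^2$ by (17). For such an array, suppose the sum of squares converges in probability to $\mathcal I$. Then the sum converges stably to $\sqrt{\mathcal I}$ times an independent standard normal variable [HH80, Thm. 3.2]. Parts (2) and (3) now follow from (1). ∎

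### B.5 Proof of Proposition 2 (exact minimizer)

Here $G(\theta_*)=M(\theta_*)=0$, and

$$|g_t(\theta)-g_t(\theta')|\le2K_{t-1}(r_t+K_{t-1})|\theta-\theta'|.$$

So $M$ is continuous and $\|M(\theta)-M(\theta')\|_2\le C\sqrt T|\theta-\theta'|$. On an interval $U\subset\Theta$, the largest of the $2^i$ dyadic increments of level $i$ has $L^2$ norm at most $C\sqrt T|U|2^{-i/2}$. Summing over $i$,

$$\mathbb E\sup_{\theta,\theta'\in U}|M(\theta)-M(\theta')|^2\le CT|U|^2.\tag{21}$$

On $\{R_T\ge\kappa\}$ we have $Q(\theta)\ge\alpha c_0\kappa Th^2$. By (21), the probability that this event holds and $G\le0$ somewhere in the shell $2^ix\le\sqrt T|h|<2^{i+1}x$ is at most $C4^{-i}x^{-2}$. Hence every minimizer is root-$T$ consistent.

Divide $|u|\le K$ into intervals of length at most $\epsilon$. By (21), the largest oscillation of $M$ on these intervals has second moment $O(K\epsilon)$. By (9) and (13), $\sqrt Q$ is Lipschitz in $u$ with constant $C(T^{-1}\sum K_{t-1}^2)^{1/2}=O_p(1)$. So (20) holds uniformly on $|u|\le K$. Since $1/\mathcal J_T=O_p(1)$, the minimizing $u$ equals $N_T/\mathcal J_T+o_p(1)$. ∎

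For the comment after the proposition, suppose the updates contract by a factor $\lambda'<1$ in a metric equivalent to $W$. Unrolling the recursion gives

$$W(\mu_t^\theta,\mu_t^{\theta'})\le C|\theta-\theta'|\sum_{0\le i<t}(\lambda')^i\,W(\mu_{t-i-1}^{\theta'},\nu_{t-i}).$$

Taking $\theta'=\theta_*$ bounds $\sup_\theta W(\mu_t^\theta,\mu_t)$ in $L^4$, uniformly in $t$. Substituting this bound on the right gives the required $K_t$.

## C Proofs for Section 5

### C.1 Proof of Proposition 3 (tightness)

By (15) and (16), it suffices to show that $(H_{t+1}\Pi_{t+1}D_t^{(k)})$ is gradient-tight for every $k$. In arguments at a fixed time, we dilate so that $s_t=1$.

*Case (a).* For $t\ge k$, the distance from this field to the gradients in $\mathcal L_t(L)$ is a fixed function of $k+1$ consecutive terms of the stationary sequence. It is square-integrable. It decreases to zero as $L\to\infty$, because the field lies in $\mathrm{Tan}_{\mu_t}$. Dominated convergence gives (S3).

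The versions of $\xi_t^2$ and $j_t$ built from $D^{(k)}$ obey the ergodic theorem. By (16) and (A2), they approximate the originals in $L^1$, uniformly in $t$. This gives the limits.

*Case (b).* Let $\mu=\mathcal N(m,\Sigma)$, let $H$ be constant, and let $v(x)=v_0+V(x-m)$. Put $\tilde V=H^{1/2}VH^{-1/2}$. In an orthonormal eigenbasis of $H^{1/2}\Sigma H^{1/2}$, with eigenvalues $l_i$, define the symmetric matrix

$$B_{ij}=\frac{\tilde V_{ij}l_j+\tilde V_{ji}l_i}{l_i+l_j},\qquad B_{ij}=0\ \text{ if }l_i=l_j=0.$$

Let $V'=H^{-1/2}BH^{1/2}$ and $w(x)=v_0+V'(x-m)$. Then $HV'$ is symmetric, so $Hw$ is a gradient. Also $(V-V')\Sigma$ is antisymmetric, so Gaussian integration by parts gives

$$\langle v-w,\nabla f\rangle_\mu=\int\operatorname{Tr}\big(\nabla^2f\,(V-V')\Sigma\big)d\mu=0.$$

Thus $w=\Pi v$, and $\operatorname{Lip}(w)\le C(d,\alpha,\beta)\operatorname{Lip}(v)$ whatever $\Sigma$ is.

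By induction, $u=H_{t+1}\Pi_{t+1}D_t^{(k)}$ is the gradient of a quadratic, with Lipschitz constant at most a deterministic $C_k$. In an eigenbasis of that quadratic, $u_i$ depends only on $x_i$. Clipping each $u_i$ at $\pm K$ therefore gives a bounded Lipschitz gradient.

Each $u_i$ is Gaussian under $\mu_t$, so $\int u_i^4\,d\mu_t\le3(\int u_i^2\,d\mu_t)^2$. The squared clipping error is then at most $\min(|u|_t^2,\,3|u|_t^4/K^2)$. By uniform integrability of $|u|_t^2$, its expectation tends to zero as $K\to\infty$, uniformly in $t$.

*Cases (c)–(e): reduction.* We will show that in these cases *every tight sequence is gradient-tight*. Suppose this is known. Since $\Pi$ fixes $H^{-1}\nabla f$,

$$\|H\Pi v-\nabla f\|_\mu+\|\Pi v-v\|_\mu\le C\|Hv-\nabla f\|_\mu.\tag{22}$$

If $(D_t^{(k)})$ is tight, then $(H_{t+1}D_t^{(k)})$ is gradient-tight. By (22), so is $(H_{t+1}\Pi_{t+1}D_t^{(k)})$. By (18), $(D_t^{(k+1)})$ is tight. Induction on $k$ gives (S3).

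Applying (22) to $D_t$ shows that $\mathbb E|\Pi_{t+1}D_t-D_t|_t^2\to0$ in Cesàro mean. The recursion (6) without projections contracts by $(1-\theta_*)/\gamma\le\lambda$. Its solution $D^\flat$ therefore satisfies $\mathbb E|D_t-D_t^\flat|_t^2\to0$ in Cesàro mean. With (A2) and Cauchy–Schwarz, this proves the last assertion of the proposition.

It remains to approximate an arbitrary $u\in\mathcal L_t(L)$ by gradients. Fix $\epsilon\in(0,\frac12)$. After mollifying, at a uniform cost $L\epsilon$, we may assume that the second derivatives of $u$ are bounded by $CL/\epsilon$.

*Case (c).* Take coordinates in which $\mathsf l_t$ is the first axis, and put

$$f(x)=\int_0^{x_1}u_1(y,0)\,dy+\sum_{i\ge2}u_i(x_1,0)\sin x_i.$$

Then $\nabla f=u$ on the line, and $\nabla f\in\mathcal L_t(L')$ with $L'=L'(d,L,\epsilon)\ge L$. Hence $|u-\nabla f|\le2L'\min(1,\operatorname{dist}(\cdot,\mathsf l_t))$. The $L^2(\mu_t)$ norm of this bound tends to zero in mean square.

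*A covering criterion.* The next construction is in the spirit of [Alb91]. Suppose that balls of radius $\varrho$ cover all but mass $m$ of $\mu_t$. Suppose also that every unit ball contains at most $N\ge1$ of their centers, and that $N\varrho\le\epsilon$.

Take a smooth partition of unity $(\chi_z)$ by lattice translates, with $\chi_z$ supported within distance $\frac12$ of $z$. For each $z$ and each coordinate $i$, choose $\psi_{z,i}:\mathbb R\to[0,4\epsilon]$ such that:

- $\psi_{z,i}'$ takes values in $[0,1]$ and is $(1/\varrho)$-Lipschitz;
- $\psi_{z,i}'=1$ within distance $\varrho$ of the $i$th coordinate of each center in the unit ball around $z$.

This is possible because $\psi_{z,i}'$ can be supported on a set of length at most $4N\varrho$. Set

$$f(x)=\sum_{z,i}\chi_z(x)\,u_i(x)\,\psi_{z,i}(x_i).$$

Up to a uniform error $C_dL\epsilon$, the $i$th component of $\nabla f$ is $u_i\sum_z\chi_z\psi_{z,i}'$. This field equals $u$ on the balls and is bounded by $L$ everywhere. Therefore

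$$\|u-\nabla f\|_{\mu_t}\le C_dL(\epsilon+\sqrt m),\qquad\nabla f\in\mathcal L_t\big(L'(d,L,\epsilon,\varrho)\big).$$

So it suffices to find, for each $\epsilon$, deterministic $N$ and $\varrho$ such that $\mathbb Em\le\epsilon$ for all large $t$.

*Case (d).* Center the balls at the atoms. Let $N$ bound their number, and take $\varrho=\epsilon/N$. Then $m=0$.

*Case (e).* We use the clustering caused by negative Lyapunov exponents; compare [LeJ87]. Let $\varrho_1=c\alpha/(2\Lambda)$. For $0<|x-y|\le\varrho_1$, the variable $\log(|S_tx-S_ty|/|x-y|)$ lies in $[\log\alpha,\log\beta]$. By (S1), its conditional mean is at most $-c/2$. Expanding the exponential gives $p>0$ and $\vartheta\in(0,1)$ with

$$\mathbb E_{t-1}|S_tx-S_ty|^p\le\vartheta|x-y|^p\qquad\text{whenever }|x-y|\le\varrho_1.$$

Fix an integer $l\le t$, and put $\Phi_i=S_{t-l+i}\circ\dots\circ S_{t-l+1}$. Let $|x-y|\le\varrho_0:=\epsilon^{1/p}\varrho_1$. The process $\vartheta^{-i}|\Phi_ix-\Phi_iy|^p$, stopped when it first exceeds $\varrho_1^p$, is a nonnegative supermartingale. By the maximal inequality, given $\mathcal G_{t-l}$, with probability at least $1-\epsilon$,

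$$|\Phi_lx-\Phi_ly|\le\varrho:=\varrho_1\vartheta^{l/p}.$$

Take as centers the images under $\Phi_l$ of a lattice with covering radius $\varrho_0$. Integrating over $y\sim\mu_{t-l}$, with $x$ a nearest lattice point, gives $\mathbb Em\le\epsilon$. The map $\Phi_l$ moves points by $O(l)$, so $N\le C_\epsilon l^d$. For $l$ large, $N\varrho\le\epsilon$. ∎

### C.2 Proof of Corollary 1 (multiplicative noise)

Let $M_t=(1-\theta_*)I+\theta_*A_t$ and $P_t=M_t\cdots M_1$. Then $\mu_t=(P_t)_\#\mu_0$ has covariance $\Sigma_t=P_t\Sigma_0P_t^\top$. Put $m_t=\sqrt{\operatorname{Tr}\Sigma_t}$. Since $\mu_t=(\theta_*I+(1-\theta_*)A_t^{-1})_\#\nu_t$,

$$\theta_*+\frac{1-\theta_*}\beta\le\frac{m_t}{s_t}\le\frac1\alpha,\qquad\alpha\le\frac{s_{t+1}}{m_t}\le\beta.$$

This gives (A3) with $\gamma=\alpha(\theta_*+(1-\theta_*)/\beta)$. It also shows that $r_t$ is bounded, which gives (A2). As $\mathbb E(A_1-I)^2\succ0$, the conditional means $\mathbb E_{t-1}r_t^2$ are bounded below, and (17) gives (A4). As $\Sigma_0\succ0$, we have $|F_{t+1}(P_tx)|\le Cs_t|x|$, which gives (S2). Conditions (A1) and (S1) are immediate.

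We use [BL85, Thm. III.3.1]. If i.i.d. invertible matrices $Y_i$ generate a strongly irreducible and contracting semigroup, then almost surely all limit points of $Y_1\cdots Y_l/\|Y_1\cdots Y_l\|$ have rank one and a common range. Here $M_1x$ has a density for each $x\ne0$, which gives strong irreducibility. The top eigenvalue of $M_1$ is almost surely simple, which gives the contraction property.

Extend $(A_t)$ to negative times. Let $E_t$ be the orthogonal projection onto the limiting range of $M_tM_{t-1}\cdots M_{t-l}$ as $l\to\infty$. The sequence $(A_t,E_t)$ is stationary and ergodic. Shifting time shows that $\Sigma_t/\operatorname{Tr}\Sigma_t-E_t\xrightarrow{p}0$. So Proposition 3(c) applies, and the projections $\Pi_t$ may be dropped from $\mathcal I_T$ and $\mathcal J_T$.

With the projections dropped and the memory truncated at $k\ge1$, the quantities $\xi_t^2$ and $j_t$ are continuous functions of

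$$\big(\Sigma_{t-k-1}/\operatorname{Tr}\Sigma_{t-k-1},\ A_{t-k},\dots,A_t\big),$$

which ranges over a compact set. By uniform continuity we may replace the first argument by $E_{t-k-1}$. The ergodic theorem then gives constant limits for the averages. The truncation error is $O(\lambda^k)$ in $L^1$, uniformly in $t$. Hence $\mathcal I_T$ and $\mathcal J_T$ converge to constants. ∎

### C.3 Proof of Proposition 4 (explicit variance)

At step $t$, rotate the normal part of the frame so that $O_t$ becomes $I$. Then $S_t(x,0)=(x,\tau x)$. Choose the next frame so that a vector $(y_1,y_2)$ has new coordinates $(y_1+\tau y_2,\ y_2-\tau y_1)/\gamma$. The frames form a stationary random walk on $O(2k)$.

We have $\alpha=1-a$, $\beta=1+a$ and $r_t^2=a^2k$. So Assumption 1, (S1) and (S2) hold, and Proposition 3(a) gives (S3).

*The recursion.* We show by induction that on the plane, up to a divergence-free field, $D_{t-1}(x)=(Ux,Cx)$ with $U$ symmetric. Divergence-free fields affect neither $\Pi_tD_{t-1}$ nor $\xi_t$.

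After the rotation, $C$ becomes $K=O_t^\top C$. Write $K_s$ and $K_a$ for its symmetric and antisymmetric parts. An antisymmetric linear field in the plane is divergence-free, by orthogonal invariance. A linear field on the plane with symmetric tangential block extends to the gradient of a quadratic. The characterization following Definition 1 therefore gives

$$\Pi_tD_{t-1}(x)=\big((U-aK_a)x,\ Kx\big).$$

In Frobenius norms,

$$\xi_t=a\operatorname{Tr}K,\qquad j_t=\|U\|^2+\|K\|^2+2a\langle U,K\rangle-a^2\|K_a\|^2.$$

After discarding the antisymmetric tangential part, (6) becomes

$$\gamma^2U'=pU+\tau pK_s+a\tau I,\qquad\gamma^2C'=-\tau pU+pK_s+p(1+a\tau)K_a+aI.$$

This affine recursion has i.i.d. coefficients, and by (15) its linear part contracts in mean square. It therefore approaches a stationary ergodic solution geometrically in $L^2$, and Theorem 2(2) applies.

*The moments.* The entries of a Haar matrix are centered and uncorrelated, with variance $1/k$. Given the past, it follows that

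$$\mathbb EK=0,\qquad\mathbb E\|K_a\|^2=q\|C\|^2,\qquad\mathbb E\|K_s\|^2=(1-q)\|C\|^2,\qquad\mathbb E(\operatorname{Tr}K)^2=\frac{\|C\|^2}k.$$

In the stationary regime, set $m=\mathbb E\operatorname{Tr}U/k$, $u=\mathbb E\|U\|^2/k$ and $c=\mathbb E\|C\|^2/k$. Taking traces in the recursion gives $m=a\tau/(\gamma^2-p)$. Taking squared norms gives (7), whose solution is unique by the contraction. Thus

$$\mathcal I=a^2c,\qquad\mathcal J=k\big(u+(1-a^2q)c\big).$$

Without projections, the recursion is $\gamma^2U'=pU+\tau pK+a\tau I$ and $\gamma^2C'=-\tau pU+pK+aI$, and the last term of $j_t$ is absent. This gives the same formulas with $q=0$.

*The expansion.* Put $\varkappa=1-p^2=\theta_*(2-\theta_*)$. As $a\to0$, (7) gives $c=a^2/\varkappa+O(a^4)$ and $u=O(a^4)$. Subtracting the equations for $q=0$,

$$\frac{u_q-u_0}{c_0}=-\frac{q\theta_*^2p^2}{\varkappa}a^2+O(a^4),\qquad\frac{c_q-c_0}{c_0}=\frac{2q\theta_*p^2}{\varkappa}a^2+O(a^4),$$

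where the subscripts indicate the value of $q$. Therefore

$$\log\frac{V_q}{V_0}=2qa^2-\frac{c_q-c_0}{c_0}-2\,\frac{u_q-u_0}{c_0}+O(a^4)=2q\Big(1-\frac{p^3}{2-\theta_*}\Big)a^2+O(a^4).\qquad∎$$
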